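# A sharp amplitude threshold for the chaos injection-based gradient method for training feedforward neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract** The chaos injection-based gradient method (CIBGM) is known to converge, for bounded weights, when a logistic sequence enters the update with amplitude of order $\eta_n^2$, where $\eta_n$ is a Robbins–Monro learning rate. Independent centered noise is tolerated up to order $\eta_n$. This paper determines how much of the gap can be closed. Let the activations be smooth, let the amplitudes $a_n$ be nonincreasing, and let $a_n/\eta_n$ have a finite limit. With centered chaos, the gradient tends to zero along all bounded runs, for every chaotic parameter and almost every seed, if and only if $a_n=o(\eta_n)$ or $a_n=O(1/n)$. Beyond this threshold there is a set of parameters, null but dense among the chaotic ones, at which almost every seed prevents the weights of every network from converging. This holds for batch and online learning, and no deterministic recentering repairs it. The oscillation of the gradient is bounded from below, with the optimal constant when the centering is constant.

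**Keywords** Feedforward neural networks · Chaos injection · Logistic map · Intermittency · Lower bound

## Introduction

Gradient training is often perturbed on purpose, to help the weights leave poor local minima. The perturbation may be random (Sum et al. 2012) or generated by a chaotic map (Ahmed et al. 2011; Lim et al. 2022). In either case one wants to know how strong it may remain without destroying convergence.

Independent centered noise may have amplitude of order $\eta_n$ (Bertsekas and Tsitsiklis 2000). Zhang et al. (2015) observed that arguments based on independence do not apply to the logistic sequence, and proved convergence of CIBGM with amplitude of order $\eta_n^2$. Their proof uses only the boundedness of the sequence. This leaves open whether centered chaos cancels well enough to replace noise.

The cancellation required is the condition of Kushner and Clark (1978), which is also necessary in standard settings (Wang et al. 1996). It concerns moving averages. These can diverge for suitably chosen measurable functions of an ergodic system (Akcoglu and del Junco 1975), but in CIBGM the function is the identity and only the logistic parameter is free. Johnson (1987) and Hofbauer and Keller (1990) found parameters with pathological statistics. Their maps have no invariant probability density, so they would not be regarded as noise generators. Conversely, growth of the derivative along the critical orbit yields such a density together with rates of mixing (Bruin et al. 2003; Rivera-Letelier and Shen 2014).

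In this paper we construct logistic maps that have an invariant density and a positive Lyapunov exponent, yet whose typical orbits stall near *every* periodic orbit of the attractor for stretches of any prescribed sublinear length. Almost every seed then produces the worst sustained bias possible on the attractor, in both directions. This gives the exact amplitude threshold. The sufficiency part is assembled from known tools. The construction and the lower bound are, to our knowledge, new.

The stalling mechanism is the intermittency of Pomeau and Manneville (1980). Related perturbations appear in Hofbauer and Keller (1990), Bruin (1994), and Dobbs and Todd (2015), who obtain invariant measures with densities whose limits have an atom at a fixed point. Our inducing scheme follows Przytycki and Rivera-Letelier (2007).

The next section describes the algorithm. The theorems are stated in "Convergence results and lower bounds" and proved in "Proofs". "An example" shows that the bound is attained, and "Conclusion" closes the paper.

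## Network structure and chaos injection-based gradient method

### Network structure

The network has $p$ inputs, $q$ hidden nodes with activation $f$, and one output with activation $g$. Its weights form a vector $\mathbf w\in\mathbb R^d$, $d=pq+q$. For samples $\{\boldsymbol\xi^j,O^j\}_{j=1}^J$ the error is

$$E=\sum_{j=1}^JE^{(j)},\qquad E^{(j)}(\mathbf w)=\frac12\Big(O^j-g\Big(\sum_{i=1}^qw_{0i}f(\mathbf w_i\cdot\boldsymbol\xi^j)\Big)\Big)^2 .$$

Its gradient is denoted by $E_{\mathbf w}$.

### Batch and online methods

Let $T(x)=T_\alpha(x)=\alpha x(1-x)$ with $3.6<\alpha<4$, and let $v(n)=T^n(v(0))$. We call $v(0)\in[0,1]$ the *seed*. With $\mathbf I=(1,\dots,1)^T$, the batch method is

$$\mathbf w^{n+1}=\mathbf w^n-\eta_nE_{\mathbf w}(\mathbf w^n)-a_n(v(n)-\beta_n)\mathbf I,\tag{1}$$

and the online method is

$$\mathbf w^{nJ+j}=\mathbf w^{nJ+j-1}-\eta_nE^{(j)}_{\mathbf w}(\mathbf w^{nJ+j-1})-a_n(v(n)-\beta_n)\mathbf I,\quad j=1,\dots,J.\tag{2}$$

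The *centering* $\beta_n\in[0,1]$ may depend on $\alpha$ and $n$, but not on the seed. Zhang et al. (2015) take $\beta_n=0$ and $a_n$ proportional to $\eta_n^2$.

A *run* is a solution of (1) or (2) for some network, samples and initial weights. Put $\mathbf z^n=\mathbf w^n$, $K=1$ for (1), and $\mathbf z^n=\mathbf w^{nJ}$, $K=J$ for (2). Define

$$\gamma_n=\frac{\mathbf I\cdot E_{\mathbf w}(\mathbf z^n)}{Kd},\qquad\text{so that}\quad\|E_{\mathbf w}(\mathbf z^n)\|\ge K\sqrt d\,|\gamma_n|.$$

### Chaotic parameters

"Almost every" refers to Lebesgue measure unless stated otherwise. The exponent $\limsup n^{-1}\log|(T^n)'(x)|$ has the same value $\lambda(\alpha)$ for almost every $x$ (Keller 1990). We call $\alpha$ *chaotic* if $\lambda(\alpha)>0$. Then $T$ has a unique absolutely continuous invariant probability $\mu$. Let $\Gamma$ be its support and let $\bar v=\int x\,d\mu$.

A *cycle* is a periodic orbit of $T$. We write $\bar v(Q)$ for the arithmetic mean of a cycle $Q$, and

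$$v_-=\inf_{Q\subset\Gamma}\bar v(Q),\qquad v_+=\sup_{Q\subset\Gamma}\bar v(Q).$$

## Convergence results and lower bounds

Let $\Phi=\{\mathbf w:E_{\mathbf w}(\mathbf w)=0\}$. We use the following assumptions.

- (A1) $f$ and $g$ are continuously differentiable.
- (A1′) $f$ and $g$ are infinitely differentiable.
- (A2) $\eta_n>0$, $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$. The amplitudes $a_n>0$ are nonincreasing, $a_n\to0$, and $a_n/\eta_n\to A\in[0,\infty]$.
- (A3) The run is bounded.
- (A4) No coordinate projection of $\Phi$ has an interior point.

**Theorem 1** *Assume (A2) with $A<\infty$, and consider one of the following cases:*

1. *$A=0$, with any parameter, centering and seed;*
2. *$a_n=O(1/n)$ and $\beta_n=\bar v$, with any chaotic parameter and almost every seed;*
3. *$\beta_n=\bar v$, with almost every chaotic parameter and almost every seed.*

*Then along every run satisfying (A1′) and (A3), the error converges and the gradient tends to zero. Under (A4) the weights converge as well.*

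The main result shows that the exceptional parameters in case 3 exist whenever cases 1 and 2 do not apply.

**Theorem 2** *Let $\omega_n>0$ be nonincreasing with $\sup n\omega_n=\infty$. There is a set $\mathcal B$ of chaotic parameters, uncountable in every neighborhood of every chaotic parameter, such that each $\alpha\in\mathcal B$ satisfies $v_+>v_-$ and has the following property.*

*Assume (A2) with $A>0$ and $\inf a_n/\omega_n>0$, and fix any centering. Then for almost every seed, every run satisfying (A1) obeys the following.*

*(a) If $A<\infty$ and (A3) holds, then*
$$\limsup\gamma_n-\liminf\gamma_n\ge\tfrac12A(v_+-v_-).\tag{3}$$

*(b) If moreover $\beta_n=\beta$ is constant, then*
$$\liminf\gamma_n\le A(\beta-v_+),\qquad\limsup\gamma_n\ge A(\beta-v_-).\tag{4}$$

*(c) If $A=\infty$, the run is unbounded.*

*In particular, the weights do not converge.*

The section "An example" supplies bounded runs with equality in (4). Taking $\omega_n=a_n$ therefore gives the threshold.

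**Corollary** *Assume (A2) with $A<\infty$, and let $\beta_n=\bar v$. The gradient tends to zero along all runs satisfying (A1′) and (A3), for every chaotic parameter and almost every seed, if and only if $a_n=o(\eta_n)$ or $a_n=O(1/n)$.*

**Remark 1** Let $\eta_n\propto(n+1)^{-\rho}$ and $a_n\propto(n+1)^{-\nu}$, with $1/2<\rho\le1$ and $\nu>0$. The original method has $\nu=2\rho$. Theorem 1 covers every chaotic parameter if $\nu>\rho$ or $\nu=\rho=1$. Theorem 2, with $\omega_n=\log(n+3)/(n+3)$, gives one set of parameters that defeats all remaining pairs $(\rho,\nu)$.

Theorem 2 rests on a property of the logistic family. We say that an orbit has an *$(L,\varepsilon)$-stall* at the cycle $Q$ at time $n$ if

$$\sum_{k=n}^{n+l-1}\operatorname{dist}(v(k),Q)<\varepsilon l\qquad(1\le l\le L).\tag{5}$$

**Theorem 3** *Let $\mathcal N\subset\mathbb N$ be infinite, and let $L_N$ be positive integers with $L_N/N\to0$ along $\mathcal N$. Every neighborhood of a chaotic parameter contains uncountably many chaotic parameters with $v_+>v_-$ and the following property. For almost every seed, every cycle $Q\subset\Gamma$ and every $\varepsilon>0$, there are infinitely many $N\in\mathcal N$ for which an $(L_N,\varepsilon)$-stall at $Q$ occurs at some time $n\le N$.*

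**Remark 2** The hypothesis on $L_N$ is optimal. If $\inf L_N/N>0$, Birkhoff's theorem forces the averages over all these stretches to approach $\bar v$.

## Proofs

We begin with three lemmas from the literature and an elementary inequality. Let $c=1/2$ be the critical point of $T$.

**Lemma 1** (Keller 1990; Blokh and Lyubich 1991; de Melo and van Strien 1993, Chapters III and V) *Let $\alpha$ be chaotic.*

*(a) The exponent $\lambda(\alpha)$ is a limit almost everywhere, and all cycles are repelling. Every measurable set equal to its own preimage has Lebesgue measure $0$ or $1$.*

*(b) $\Gamma$ consists of finitely many cyclically permuted closed intervals with disjoint interiors, called bands. Their endpoints lie on the orbit of $c$, and $c$ is interior to a band. Every nondegenerate subinterval of a band is mapped onto any given band by some iterate.*

*(c)* (Blokh 1983; Sigmund 1974) *The uniform measures on cycles in $\Gamma$ are dense among the invariant probabilities on $\Gamma$.*

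*(d)* (Avila and Moreira 2005; Keller and Nowicki 1992) *For almost every chaotic $\alpha$, the return map to each band has exponentially decaying correlations for functions of bounded variation.*

Let $\mathcal M$ be the countable set of parameters for which the orbit of $c$ lands on a repelling cycle, called the *landing cycle*. Repelling cycles move analytically with $\alpha$, and we keep their names as they move.

**Lemma 2** *Every $\alpha_0\in\mathcal M$ is chaotic, and outside any neighborhood of $c$ the map $T_{\alpha_0}$ is uniformly expanding along orbits* (Misiurewicz 1981). *If $T^s_{\alpha_0}(c)=\zeta$ is periodic, then $T_\alpha^s(c)-\zeta(\alpha)$ has a simple zero at $\alpha_0$* (Douady and Hubbard 1985). *Every chaotic parameter lies in the closure of $\mathcal M$.*

The last statement is a standard consequence of kneading theory and the density of hyperbolic parameters (Graczyk and Świątek 1997; Lyubich 1997).

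A *window* is a set of integers $W=\{n,\dots,n+L-1\}$.

**Lemma 3** (Benaïm 1999, Proposition 4.1, Theorem 5.7 and Proposition 6.4, with Sard's theorem) *Let $E$ be $C^\infty$, $\eta_n\to0$ and $\sum\eta_n=\infty$. Let $\mathbf z^{n+1}=\mathbf z^n-\eta_nE_{\mathbf w}(\mathbf z^n)+\mathbf e^n$ be bounded. Suppose that $\sum_W\mathbf e^k\to0$ as $\min W\to\infty$, uniformly over windows with $\sum_W\eta_k\le1$. Then $E(\mathbf z^n)$ converges and all limit points of $\mathbf z^n$ lie in $\Phi$.*

**Lemma 4** *Let $a_k>0$ be nonincreasing and $W=\{n,\dots,n+L-1\}$. If $\sum_{k=n}^{n+l-1}x_k\le C_1+C_2l$ for $1\le l\le L$, then*
$$\sum_Wa_kx_k\le C_1a_n+C_2\sum_Wa_k .$$
*The same holds in a normed space, with the norms of the two sums on the left.*

*Proof* Abel summation gives $\sum_Wa_kx_k=\sum_{l=1}^L\pi_l\sum_{k=n}^{n+l-1}x_k$, where $\pi_l\ge0$, $\sum\pi_l=a_n$ and $\sum l\pi_l=\sum_Wa_k$. □

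In particular, replacing the seed by its image under $T$ changes $\sum_Wa_kv(k)$ by at most $a_n$. By Lemma 1(a), the limit statements about such sums that we prove below for $\mu$-almost every seed therefore hold for Lebesgue-almost every seed.

Under (A1)–(A3), the weights move by $O(\eta_n+a_n)$ during one pass of (2). Since the gradients are uniformly continuous on bounded sets, both methods satisfy

$$\mathbf z^{n+1}=\mathbf z^n-\eta_n\big(E_{\mathbf w}(\mathbf z^n)+o(1)\big)-Ka_n(v(n)-\beta_n)\mathbf I.\tag{6}$$

### Proof of Theorem 1

Put $X_k=v(k)-\beta_k$. By (6) and Lemma 3, we must show that $\sum_Wa_kX_k\to0$ uniformly over windows with $\sum_W\eta_k\le1$. On these windows $\sum_Wa_k\le A+o(1)$, which settles case 1.

In case 2, Birkhoff's theorem gives $|\sum_{k=n}^{n+l-1}X_k|\le\varepsilon_n(2n+l)$ for all $l$, with $\varepsilon_n\to0$. Lemma 4 bounds the window sum by $\varepsilon_n(2na_n+\sum_Wa_k)$, which tends to zero.

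In case 3, split $x-\bar v$ into its conditional mean on each band and a remainder. The first part has bounded sums along orbits. The second has summable autocovariances by Lemma 1(d). Using Lemma 4 for the first part, we get

$$\Big\|\sum_Wa_kX_k\Big\|_{L^2(\mu)}^2\le C\sum_Wa_k^2 .$$

Cut $\mathbb N$ into consecutive minimal blocks with $\sum\eta_k\ge\varepsilon$. Since $\sum a_k^2<\infty$, the block sums tend to zero almost surely. Each window under consideration consists of at most $1/\varepsilon$ blocks and two pieces contributing $O(\varepsilon)$. Now let $\varepsilon\to0$ along a sequence.

Finally, the steps tend to zero, so the limit points of each coordinate form an interval inside a projection of $\Phi$. Under (A4) this interval is a point. □

### Proof of Theorem 2

Choose $\mathcal N$ along which $N\omega_{2N}\to\infty$, and put $L_N=\lceil(N/\omega_{2N})^{1/2}\rceil$. Then $L_N/N\to0$ and $L_N\omega_{2N}\to\infty$. Let $\mathcal B$ be the set of parameters given by Theorem 3, which is proved in the next subsection.

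Write $\langle x\rangle_W=\sum_Wa_kx_k/\sum_Wa_k$. Call a sequence of windows *long* if $\min W\to\infty$ and $\sum_Wa_k\to\infty$. Multiply (6) by $\mathbf I$ and sum over $W$. For a bounded run this gives

$$\langle v-\beta\rangle_W+A^{-1}\langle\gamma\rangle_W\to0\quad\text{along every long sequence},\tag{7}$$

where $A^{-1}=0$ if $A=\infty$.

Let $Q\subset\Gamma$ be a cycle. There is a polynomial $\chi$ with $x-\bar v(Q)=\chi(Tx)-\chi(x)$ on $Q$. On $[0,1]$ the two sides differ by at most $C\operatorname{dist}(x,Q)$. Hence (5) implies

$$\Big|\sum_{k=n}^{n+l-1}(v(k)-\bar v(Q))\Big|\le C(1+\varepsilon l)\qquad(1\le l\le L).$$

Take stalls from Theorem 3 with $\varepsilon\to0$ and $N\to\infty$. Their starting times tend to infinity, because almost no orbit lands on $Q$. Their windows satisfy $\sum_Wa_k\ge L_Na_{2N}\to\infty$. By Lemma 4, for almost every seed and every cycle $Q\subset\Gamma$,

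$$\langle v\rangle_W\to\bar v(Q)\quad\text{along some long sequence}.\tag{8}$$

*Proof of (b)* By (7) and (8), $\langle\gamma\rangle_W\to A(\beta-\bar v(Q))$ along that sequence. This number lies between $\liminf\gamma_n$ and $\limsup\gamma_n$ for every $Q$, which proves (4). □

*Proof of (a) and (c)* Let $H$ be a closed interval with rational endpoints and length $|H|<(v_+-v_-)/2$. Let $\Omega_H$ be the set of seeds for which all limit points of $\langle v-\beta\rangle_W$, along every long sequence, lie in $H$. By (7), a seed admitting a run that violates (a) or (c) belongs to some $\Omega_H$. So it suffices to show that $\Omega_H$ is null.

Suppose it is not. Choose $Q$ with $|\bar v(Q)-\bar v|>|H|$. Some seed in $\Omega_H$ satisfies (8) along a long sequence $W_i$, which we now fix.

By stationarity and the mean ergodic theorem, for each $\varepsilon>0$,
$$\Big\|\sum_{k=n}^{n+l-1}(T^k-\bar v)\Big\|_{L^1(\mu)}\le C_\varepsilon+\varepsilon l\quad\text{for all }n,l.$$
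By Lemma 4, the averages over $W_i$ tend to $\bar v$ in $L^1(\mu)$. Along a subsequence they do so for almost every seed, and hence for a second seed in $\Omega_H$. Subtracting the averages for the two seeds cancels the centering and gives $|\bar v(Q)-\bar v|\le|H|$, a contradiction. □

### Proof of Theorem 3

**Lemma 5** *For all but countably many chaotic parameters, $v_+>v_-$.*

*Proof* By Lemma 1(c), $\Gamma$ contains cycles of different minimal periods $n>n'$. Their means are analytic in $\alpha$, and there are countably many such pairs over intervals with rational endpoints. It therefore suffices to show that the two means do not agree identically.

Suppose they do. The map $T_\alpha$ is affinely conjugate to $z^2+\kappa$, where $\kappa=\alpha/2-\alpha^2/4$. As $\kappa\to-\infty$, the periodic points are $\pm\sqrt{|\kappa|}(1+o(1))$, and every periodic pattern of signs occurs.

The curve of points of period $n$ is irreducible, by a theorem of Bousch (see Buff and Tan 2014). We can thus continue both cycles along a path in the complex $\kappa$-plane so that the first becomes the $n$-cycle with exactly one minus sign. Equality of the means persists, so $1-2/n=1-2k/n'$ for some integer $k$. This is impossible because $0<n'/n<1$. □

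The next lemma creates long stalls at an arbitrarily small cost in the Lyapunov exponent.

**Lemma 6** *Let $\alpha_0\in\mathcal M$ have landing cycle $P$. Let $Q\ne P$ be a cycle in $\Gamma$, and let $B$ be a compact interval interior to a band. For large $N\in\mathcal N$ there are $\alpha_N\in\mathcal M\setminus\{\alpha_0\}$, with landing cycle $Q$, such that:*

*(a) $\alpha_N\to\alpha_0$, $\lambda(\alpha_N)\to\lambda(\alpha_0)$, and $B$ is interior to a band of $T_{\alpha_N}$;*

*(b) for each $\varepsilon>0$, the measure of the seeds whose $T_{\alpha_N}$-orbit has an $(L_N,\varepsilon)$-stall at $P$ at some time $n\le N$ tends to $1$.*

*Proof* Throughout, $\alpha$ is close to $\alpha_0$. The constants $C$, $\theta\in(0,1)$, and those implicit in $\asymp$, do not depend on $N$ or $\alpha$. The iterates of $T$ have negative Schwarzian derivative, so the Koebe and minimum principles apply (de Melo and van Strien 1993).

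**Step 1. Two intervals around $c$.** Let $T_{\alpha_0}^s(c)=\zeta\in P$. Let $\ell$ be twice the period of $P$, and put $\Lambda(\alpha)=(T^\ell)'(\zeta)>1$. Choose a small closed interval $Z$ around $\zeta$ on which the inverse branch $S$ of $T^\ell$ fixing $\zeta$ is a contraction, and such that $c\notin T^j(Z)$ for $0\le j<\ell$.

By Lemma 1(b), at $\alpha_0$ some point $x_*\ne\zeta$ interior to $Z$ satisfies $T^t(x_*)=c$. Since $c$ is not periodic, $T^t$ has an inverse branch $S_0$ near $c$ with values near $x_*$. Put $S_m=S^m\circ S_0$. On every sufficiently small open interval $U'$ centered at $c$,

$$|S_m'|\asymp|S_m-\zeta|\asymp\Lambda(\alpha)^{-m},\tag{9}$$

and the intervals $T^j(S_mU')$, $0\le j<t+\ell m$, avoid $U'$. We also require that $\overline{U'}$ avoid the points $T^j_{\alpha_0}(c)$, $j\ge1$.

At $\alpha_0$, the set $T^{-k}(Q)$, $k\ge1$, is finite, symmetric about $c$ and forward invariant, and it omits $c$. Let $U$ be the component of its complement containing $c$. By Lemma 1(b), $U$ is arbitrarily small for large $k$.

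No positive iterate of an endpoint of $U$ lies in $\overline U$. Otherwise an endpoint would be periodic and hence would belong to $Q$, which is false for small $U$. Fix $U$, and then fix $U'\supset\overline U$ as above so that these finitely many iterates avoid $\overline{U'}$. For nearby $\alpha$, let the endpoints of $U$ move as preimages of $Q$.

Let $\sigma(x)=\min\{n\ge1:T^nx\in U\}$. Then

$$\operatorname{Leb}\{\sigma>n\}\le C\theta^n.\tag{10}$$

Indeed, the expansion in Lemma 2 persists for nearby $\alpha$ and gives bounded distortion along orbits outside $U$. The orbits of $\partial U$ cut $[0,1]\setminus U$ into finitely many Markov intervals. By expansion, each of them covers $U$ within a bounded number of steps. Thus a fixed fraction of the surviving points enters $U$ in each bounded stretch of time. For $x\in U$, the first iterate only replaces $\theta$ by $\sqrt\theta$.

**Step 2. Choice of the parameter.** Write $L=L_N$. Choose $m$ so that $\delta:=\Lambda(\alpha_0)^{-m}\asymp(NL)^{-1/2}$, and put

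$$r=s+t+\ell m,\qquad R=\lceil L/r\rceil+2.$$

Then $r\asymp m\asymp\log(1/\delta)$ and

$$\delta N\to\infty,\qquad\delta rR\to0.\tag{11}$$

By the simple zero in Lemma 2, $T^s(c)$ crosses $S_m(\overline U)$ from one end to the other as $\alpha$ runs through some interval. There $|\alpha-\alpha_0|$ is exponentially small in $m$, so $\Lambda(\alpha)^{-m}\asymp\delta$.

Let $V'$ be the component of $T^{-s}(S_mU')$ containing $c$, and let $G=T^r|_{V'}$. The interval $V'$ is a component of $T^{-r}(U')$, and its intermediate images avoid $U'$. Use the coordinate $y=\pm(x-c)$ in which the even function $G$ has a minimum at $0$. Write $U=(-u,u)$, $U'=(-u',u')$ and $V'=(-b',b')$. By (9),

$$G'(y)\asymp y/\delta\quad(0<y\le b'),\qquad b'\le C\sqrt\delta,\qquad G(b')=u'.\tag{12}$$

Restrict to a parameter interval on which $G(0)\in[0,u]$, with $G(0)=0$ at one end and $G(0)=u$ at the other. Define $b\ge0$ by $G(b)=u$, and put $\tilde G(y)=G(\min\{y,b\})$ on $[0,u]$.

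Starting from the first end, let $\alpha_N$ be the first parameter with $\tilde G^R(0)=u$. Before it, $\tilde G^{R-1}(0)<b$, so at $\alpha_N$ we have $\tilde G^{R-1}(0)=b$. Since $\tilde G$ is monotone, the points $y_i=G^i(0)$ satisfy

$$0=y_0<y_1<\dots<y_{R-1}=b<y_R=u.$$

From now on $\alpha=\alpha_N$ and $V=(-b,b)$. The orbit of $c$ meets $U'$ exactly at $y_0,\dots,y_R$, and then lands on $Q$. Hence $\alpha_N\in\mathcal M\setminus\{\alpha_0\}$, and $\alpha_N\to\alpha_0$.

By (12), $y_i^2/(C\delta)\le y_{i+1}\le y_1+Cy_i^2/\delta$. If $y_1\le\delta/(4C)$, induction would give $y_i\le2y_1$ for all $i$, contrary to $y_R=u$. Also, $y_{i+1}\ge2y_i$ once $y_i\ge2C\delta$. Therefore, with a new $C$,

$$y_1\ge\delta/C,\qquad\sum_{i=1}^{R-1}y_i\le C(\delta R+\sqrt\delta).\tag{13}$$

**Step 3. An induced map.** A *visit* of $x$ is a time $n\ge0$ with $T^nx\in U$. Call a visit $n\ge1$ *free* unless the preceding visit exists and takes place in $V$.

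Let $n$ be a free visit, and let $D'$ be the component of $T^{-n}(U')$ containing $x$. We claim that $T^n:D'\to U'$ is a diffeomorphism. Otherwise $c\in T^j(D')$ for some $j<n$, and then $n-j=ir$ with $1\le i\le R$. The interval $T^{n-r}(D')\subset T^{-r}(U')$ contains $y_{i-1}$, so it lies in $V'$. Since $T^nx\in U$, this gives $T^{n-r}x\in V$, a contradiction.

Let $D\subset D'$ be the preimage of $U$. By the Koebe principle, $T^n:D\to U$ has distortion at most $C$. For $j<n$, the interval $T^j(D)$ contains no endpoint of $U$ or $V$, because positive iterates of those points never lie in $U$. So all points of $D$ have the same pattern of visits to $U$ and $V$ before time $n$.

Let $\tau(x)$ be the first free visit and put $F=T^\tau$. It is defined almost everywhere, by (10) and because at most $R-1$ consecutive visits take place in $V$. The point $F^kx$ is the position at the $k$th free visit. Thus every branch of every $F^k$ maps onto $U$ with distortion at most $C$.

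A branch domain of $F$ in $U$ omits $c$, so it fills at most half of $U$. By bounded distortion, the branch domains of $F^k$ shrink exponentially. The folklore theorem for Markov maps (de Melo and van Strien 1993, Chapter V) now gives a unique $F$-invariant probability density $h$ on $U$. It is ergodic and satisfies $1/C\le h\le C$.

The same construction applies at $\alpha_0$, with $V=\emptyset$, and yields $\tau_0,F_0,h_0$.

**Step 4. The inducing time.** Outside $V$ we have $\tau=\sigma$. We claim that

$$\int_V\tau\,dx\to0.\tag{14}$$

For $|y|\in[y_i,y_{i+1})$ with $0\le i\le R-2$, put $e(y)=G^{R-1-i}(y)\in[b,u)$. Then

$$\tau(y)=r(R-1-i)+\sigma(e(y)).$$

The integral of the first term over $V$ equals $2r\sum_{i=1}^{R-1}y_i$. It tends to zero by (11) and (13).

For $1\le j\le R-2$, the iterate $G^j$ maps a subinterval of $(0,b')$ diffeomorphically onto $(y_{R-2},u')$. Both $(y_{R-2},b)$ and $(u,u')$ have length at least $b'/C$. For the former, this follows from (12) and $G(b)-G(y_{R-2})=u-b$.

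By the mean value theorem, $(G^j)'\ge1/C$ somewhere in the preimage of each of these two intervals. By the minimum principle, the same bound holds throughout the preimage of $[b,u)$. Thus $|e'|\ge1/C$ on all pieces with $i\ge1$. On the piece $i=0$ there is one additional quadratic fold.

Consequently $\operatorname{Leb}(e^{-1}Y)\le CR\operatorname{Leb}(Y)^{1/2}$ for measurable $Y$. Using (10) and $R\le1/\delta$, we obtain

$$\int_V\sigma\circ e\,dx\le\sum_{n\ge0}\min\{C\sqrt\delta,\;C\delta^{-1}\theta^{n/2}\}\le C\sqrt\delta\log(1/\delta).$$

This proves (14). Together with (10), it shows that the functions $\tau$ are uniformly integrable on $[0,1]$.

**Step 5. Proof of (a).** We have $-C\le\log|F'|\le\tau\log4$. Birkhoff's theorem for $F$ gives

$$\lambda(\alpha_N)=\frac{\int\log|F'|\,h\,dx}{\int\tau h\,dx},\tag{15}$$

and likewise at $\alpha_0$.

Since $V$ shrinks to $c$, almost every $x$ satisfies $\tau(x)=\tau_0(x)$ for large $N$. Hence $F\to F_0$ and $F'\to F_0'$ almost everywhere. By uniform integrability, $\tau\to\tau_0$ and $\log|F'|\to\log|F_0'|$ in $L^1$.

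Extend $h$ by zero outside $U$. For continuous $\phi$ we may pass to the limit in $\int(\phi\circ F)h=\int\phi h$. Every weak-$*$ limit of $h$ in $L^\infty$ is therefore an invariant probability density of $F_0$, and so equals $h_0$. Now (15) gives $\lambda(\alpha_N)\to\lambda(\alpha_0)$.

Some branch domain of some $F^k$ lies in the band containing $c$. Its image $U$ thus lies in a band, and so does every $T^n(U)$. By Lemma 1(b) at $\alpha_0$, some fixed iterate of $U$ contains $B$ in its interior. This persists at $\alpha_N$.

**Step 6. Proof of (b).** Let $V_0=(-y_1,y_1)$. It consists of the points of $U$ whose first $R-1$ visits take place in $V$. Up to a null set it is therefore a union of branch domains of $F$. Bounded distortion and (13) give

$$\operatorname{Leb}\{x:F^ix\notin V_0\text{ for }1\le i\le k\}\le(1-\delta/C)^k.$$

The time of the $k$th free visit has integral at most $Ck$, by bounded distortion and Step 4. By (11) we can choose $k$ with $k\delta\to\infty$ and $k/N\to0$. By Markov's inequality, the seeds that enter $V_0$ at some time $n_0\le N-s$ then have measure tending to $1$.

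Such an orbit makes $R-1$ consecutive passages of length $r$, each starting in $V$. These cover the $L$ times starting at $n=n_0+s$. By (9), the distances to $P$ during one passage have sum at most $C$. Moreover, the first $\lfloor m/2\rfloor$ distances from time $n$ on are at most $C\sqrt\delta$ each.

The sum in (5), with $P$ in place of $Q$, is therefore at most $Cl\sqrt\delta$ for $l\le m/2$, and at most $C(l/r+2)$ for $m/2<l\le L$. In both cases it is $O(l/m)$, which proves (b). □

*Completion of the proof of Theorem 3* Let $\mathcal I\subset(3.6,4)$ be an open interval containing a chaotic parameter. By Lemma 2 it contains some $\alpha_0\in\mathcal M$. Fix $0<\lambda_0<\lambda(\alpha_0)$ and a compact interval $B$, centered at $c$, that is interior to a band at $\alpha_0$. Put

$$\mathcal M'=\{\alpha\in\mathcal M\cap\mathcal I:\ \lambda(\alpha)>\lambda_0,\ B\text{ is interior to a band}\}.$$

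Its closure $\mathcal X$ in $\mathcal I$ is a nonempty Baire space. By Lemma 6, it has no isolated points. The sets introduced below are open, because the measure of the $\alpha$-section of an open set of pairs $(\alpha,x)$ is lower semicontinuous.

Let $\mathcal O_j$ consist of the parameters for which

$$\operatorname{Leb}\{x:|(T^n)'(x)|>e^{\lambda_0n}\}>1/2\quad\text{for some }n\ge j.$$

By Lemma 1(a), it contains $\mathcal M'$. If $\alpha\in\bigcap_j\mathcal O_j$, the upper exponent is at least $\lambda_0$ on a set of measure at least $1/2$. Such an $\alpha$ is chaotic.

Next consider the countably many pairs $(\mathcal J,Q)$ of the following kind: $\mathcal J$ is an open interval with rational endpoints, and $Q$ is a continuous family of repelling cycles that meets $\bigcup_n\operatorname{int}T^n(B)$ for all $\alpha\in\mathcal J$. Let $\mathcal O_{\mathcal J,Q,j}$ consist of the $\alpha\in\mathcal J$ such that, for some $N\ge j$ in $\mathcal N$, the seeds with an $(L_N,1/j)$-stall at $Q$ at a time $n\le N$ have measure greater than $1-2^{-j}$.

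This set is dense in $\mathcal X\cap\mathcal J$. Indeed, $Q\subset\Gamma$ at every parameter of $\mathcal M'\cap\mathcal J$. One application of Lemma 6, if needed, makes $Q$ the landing cycle. A second application, with any other cycle of $\Gamma$ as the new landing cycle, creates the stalls at $Q$. Both perturbations are arbitrarily small and stay in $\mathcal M'$.

By Baire's theorem, uncountably many $\alpha\in\mathcal X$ have all of the following properties:

- they lie in every $\mathcal O_j$;
- they lie in $\mathcal O_{\mathcal J,Q,j}$ whenever they lie in $\mathcal J$;
- they avoid $\mathcal M$ and the exceptional set of Lemma 5.

Fix such an $\alpha$. It is chaotic and has $v_+>v_-$. Since $\alpha\notin\mathcal M$, no endpoint of a band is periodic. By Lemma 1(b), every cycle $Q\subset\Gamma$ then meets the interior of some $T^n(B)$. This persists for nearby parameters, so $Q$ belongs to one of the pairs above with $\alpha\in\mathcal J$. By the Borel–Cantelli lemma, almost every seed has the required stall for all large $j$. □

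## An example

We now show that equality can hold in (4). Assume (A2) with $0<A<\infty$, and let $\beta_n=\beta$. Take $p=q=J=1$, identity activations, input $1$ and target $M^2$, where $M^3>4A$. Then

$$E=\tfrac12(M^2-w_{01}w_{11})^2,$$

and (1) coincides with (2). A run starting on the diagonal has the form $\mathbf w^n=x_n\mathbf I$, where

$$x_{n+1}=x_n-\eta_n\gamma_n-a_n(v(n)-\beta),\qquad\gamma_n=x_n^3-M^2x_n.\tag{16}$$

On $Y=[3M/4,5M/4]$, the function $x^3-M^2x$ increases from $-21M^3/64$ to $45M^3/64$, with slope below $4M^2$. Hence (16) maps $Y$ into itself once $\eta_n\le1/(4M^2)$ and $a_n/\eta_n\le M^3/4$. Each earlier step is a cubic map of $\mathbb R$ onto itself. So every seed admits a run that eventually stays in $Y$, and this run satisfies (A1′) and (A3).

Let $\alpha$ be chaotic. Almost every orbit enters $\Gamma$. By Lemma 1(c), every limit of empirical measures of long orbit segments in $\Gamma$ has mean at least $v_-$. Thus, for each $\varepsilon>0$, a segment of length $l$ has sum at least $(v_--\varepsilon)l-C_\varepsilon$.

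Suppose that $\gamma_k\ge A(\beta-v_-+2\varepsilon)$ throughout a late window $W=\{n,\dots,n'\}$. Then (16) and Lemma 4 give

$$x_{n'+1}-x_n\le C_\varepsilon a_n-\frac\varepsilon2\sum_Wa_k .$$

Since $\sum a_k=\infty$ and the steps tend to zero, every excursion above this level ends, and the heights of the excursions tend to zero. Therefore $\limsup\gamma_n\le A(\beta-v_-)$. The symmetric argument gives $\liminf\gamma_n\ge A(\beta-v_+)$.

In the setting of Theorem 2, both inequalities in (4) are thus equalities for almost every seed. The limit points of $x_n$ then fill a nondegenerate interval, so the error, the gradient and the weights all fail to converge.

## Conclusion

For smooth activations, bounded runs and schedules satisfying (A2) with $A<\infty$, the amplitude in CIBGM can be raised from order $\eta_n^2$ to $o(\eta_n)$. After centering, it can also be of order $1/n$. No further increase in this class is valid for all chaotic parameters, even when only almost every seed is considered. The obstruction occurs on a null set of parameters, but arbitrarily near every chaotic one. Within (A2), the only regime not decided here is $\eta_n=o(a_n)$ with $a_n=O(1/n)$, which contains no power-law schedule.

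## References

Ahmed SU, Shahjahan M, Murase K (2011) Injecting chaos in feedforward neural networks. Neural Process Lett 34:87–100

Akcoglu MA, del Junco A (1975) Convergence of averages of point transformations. Proc Am Math Soc 49:265–266

Avila A, Moreira CG (2005) Statistical properties of unimodal maps: the quadratic family. Ann Math 161:831–881

Benaïm M (1999) Dynamics of stochastic approximation algorithms. Lect Notes Math 1709:1–68

Bertsekas DP, Tsitsiklis JN (2000) Gradient convergence in gradient methods with errors. SIAM J Optim 10:627–642

Blokh AM (1983) Decomposition of dynamical systems on an interval. Russ Math Surv 38(5):133–134

Blokh AM, Lyubich M (1991) Measurable dynamics of S-unimodal maps of the interval. Ann Sci Éc Norm Supér 24:545–573

Bruin H (1994) Topological conditions for the existence of invariant measures for unimodal maps. Ergod Theory Dyn Syst 14:433–451

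Bruin H, Luzzatto S, van Strien S (2003) Decay of correlations in one-dimensional dynamics. Ann Sci Éc Norm Supér 36:621–646

Buff X, Tan L (2014) The quadratic dynatomic curves are smooth and irreducible. In: Frontiers in complex dynamics. Princeton University Press, pp 49–72

de Melo W, van Strien S (1993) One-dimensional dynamics. Springer, Berlin

Dobbs N, Todd M (2015) Free energy jumps up. arXiv:1512.09245

Douady A, Hubbard JH (1985) On the dynamics of polynomial-like mappings. Ann Sci Éc Norm Supér 18:287–343

Graczyk J, Świątek G (1997) Generic hyperbolicity in the logistic family. Ann Math 146:1–52

Hofbauer F, Keller G (1990) Quadratic maps without asymptotic measure. Commun Math Phys 127:319–337

Johnson SD (1987) Singular measures without restrictive intervals. Commun Math Phys 110:185–190

Keller G (1990) Exponents, attractors and Hopf decompositions for interval maps. Ergod Theory Dyn Syst 10:717–744

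Keller G, Nowicki T (1992) Spectral theory, zeta functions and the distribution of periodic points for Collet–Eckmann maps. Commun Math Phys 149:31–69

Kushner HJ, Clark DS (1978) Stochastic approximation methods for constrained and unconstrained systems. Springer, New York

Lim SH, Wan Y, Şimşekli U (2022) Chaotic regularization and heavy-tailed limits for deterministic gradient descent. arXiv:2205.11361

Lyubich M (1997) Dynamics of quadratic polynomials, I–II. Acta Math 178:185–297

Misiurewicz M (1981) Absolutely continuous measures for certain maps of an interval. Publ Math IHÉS 53:17–51

Pomeau Y, Manneville P (1980) Intermittent transition to turbulence in dissipative dynamical systems. Commun Math Phys 74:189–197

Przytycki F, Rivera-Letelier J (2007) Statistical properties of topological Collet–Eckmann maps. Ann Sci Éc Norm Supér 40:135–178

Rivera-Letelier J, Shen W (2014) Statistical properties of one-dimensional maps under weak hyperbolicity assumptions. Ann Sci Éc Norm Supér 47:1027–1083

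Sum JP, Leung CS, Ho KI (2012) Convergence analyses on on-line weight noise injection-based training algorithms for MLPs. IEEE Trans Neural Netw Learn Syst 23:1827–1840

Wang IJ, Chong EKP, Kulkarni SR (1996) Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. Adv Appl Probab 28:784–801

Zhang H, Zhang Y, Xu D, Liu X (2015) Deterministic convergence of chaos injection-based gradient method for training feedforward neural networks. Cogn Neurodyn 9:331–340
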